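\documentclass[twoside]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\underline{s}}
\newcommand{\us}{\overline{s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{When is an $(\ls,\us,S)$ maintenance policy optimal under shocks and progressive deterioration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted maintenance of a system exposed to compound Poisson shocks and state dependent wear, with a fixed and a variable repair cost. Junca (2014) states that an $(\ls,\us,S)$ policy is always optimal in this model. We disprove this statement and replace it by three results. (i) A policy with finitely many repair targets is always optimal, and every finite alternating arrangement of compact repair sets and targets occurs for suitable data. (ii) For given dynamics and discount rate, an $(\ls,\us,S)$ policy is optimal for all benefit rates and fixed costs if and only if the variable cost is concave in an explicit scale. (iii) Consider all problems with proportional variable cost, shock sizes with decreasing failure rate, and an affine wear rate whose slope is at least minus the discount rate. A $C^1$ benefit rate that vanishes at the failure level makes an $(\ls,\us,S)$ policy optimal in all of them if and only if its derivative is first non-decreasing and then log-concave. Never repairing counts as a degenerate $(\ls,\us,S)$ policy. Under either condition, the three thresholds are monotone in the fixed cost as long as repairs are made.
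\end{abstract}

\section{Introduction}

A structure loses capacity gradually, through wear, and abruptly, through events such as earthquakes. If its condition is monitored, the operator has to decide when to repair and by how much. A rule given by a few thresholds is easy to compute and to apply, so it matters whether anything is lost by using one.

Junca and S\'anchez-Silva \cite{JS} treated this decision as an impulse control problem for a pure shock model, and Junca \cite{J} added state dependent wear. The system earns a benefit at rate $G(r)$ while at level $r$, a repair from $r$ to $y$ costs $H(y)-H(r)+k$, and failure is final. The main result of \cite{J}, Theorem 5.1, states that for increasing continuous $G$ and $H$ it is optimal to repair up to a single level $S$ on a single interval $[\ls,\us]$. Below $\ls$ the system is left to die.

That statement is false. Section \ref{examples} gives an explicit counterexample satisfying all the hypotheses of \cite{J}, and identifies the step of the proof that fails. Our goal is to find what is true. Theorem \ref{general} describes the optimal policy for arbitrary data and shows that the description cannot be narrowed. Theorem \ref{costs} determines, for any given dynamics and discount rate, exactly the costs $H$ for which the conclusion of \cite{J} holds for all $G$ and $k$. In that case repairs are complete. Theorem \ref{benefits} treats proportional costs, for which partial repairs can be optimal. Among $C^1$ benefits vanishing at the failure level, it determines exactly those for which the conclusion holds throughout a class of models with affine wear and decreasing failure rate shocks. In both settings we also prove the monotonicity of the thresholds in $k$, a question raised in \cite{J}.

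We know of no earlier correction of \cite{J}. The closest results are the $(s,S)$ theorems of inventory theory, for compound Poisson and diffusion demand \cite{BLS,BB}, stock dependent demand \cite{BJ,LYB} and spectrally positive L\'evy demand \cite{Y}. Those models have no absorbing failure and no let-it-die states. We borrow from them the device of subtracting the variable cost to obtain a constant obstacle. Absorption does occur in dividend problems, where several bands may be needed \cite{APP} and a log-convex jump tail makes a single barrier optimal \cite{LR}. The latter result suggested our hypothesis on the shocks. Concavity in a transformed scale is an idea from optimal stopping and impulse control of diffusions \cite{DK,E}.

Section \ref{dynamics} presents the dynamics and Section \ref{impulse} the control problem. Section \ref{hjb} solves the Hamilton-Jacobi-Bellman (HJB) equation without using any result of \cite{J}. The three theorems are proved in Section \ref{policy}. Section \ref{examples} contains the dependence on $k$ and the examples, and Section \ref{future} lists what remains open.

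\section{System dynamics}\label{dynamics}

We place the failure level at $0$ and denote the best level by $M$. Without maintenance, the performance is
\[
R_t=r-\int_0^tc(R_s)\,ds-\sum_{i=1}^{N_t}Y_i
\]
until it goes below $0$. The wear rate $c$ is positive and Lipschitz on $[0,M]$, and $N$ is a Poisson process with intensity $\lambda>0$. The shocks $Y_i$ are independent of each other and of $N$, with distribution function $F$. We take $F(0)=0$, since discarding null shocks only changes $\lambda$. In \cite{J} it is also assumed that $c$ is non-increasing and that the support of $F$ contains $[0,M]$. Neither is a standing assumption here.

In the absence of shocks, a system at level $r$ survives for the time
\[
T(r)=\int_0^r\frac{dy}{c(y)},
\]
and its level at time $t\le T(r)$ is $X_t(r)=T^{-1}(T(r)-t)$.

\section{Impulse control}\label{impulse}

\begin{definition}
A \emph{policy} $\nu=\{(\tau_i,\zeta_i)\}$ consists of stopping times $\tau_i\to\infty$ of the filtration $(\mathcal F_t)$ of the shocks, strictly increasing while finite, and $\mathcal F_{\tau_i}$-measurable repair sizes $\zeta_i\in(0,M-R^\nu_{\tau_i}]$, where
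\[
R^\nu_t=r-\int_0^tc(R^\nu_s)\,ds-\sum_{i=1}^{N_t}Y_i+\sum_{\tau_i<t}\zeta_i .
\]
The process ends at $\tau^\nu=\inf\{t\ge0:R^\nu_t<0\}$.
\end{definition}

A system at level $0$ can thus still be repaired. Let $\delta,k>0$, let $G\ge0$ and $H$ be continuous and non-decreasing, and put $C(r,\zeta)=H(r+\zeta)-H(r)+k$. The profit and the value function are
\[
J(r,\nu)=\mathbb E_r\Big[\int_0^{\tau^\nu}e^{-\delta t}G(R^\nu_t)\,dt-\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}C(R^\nu_{\tau_i},\zeta_i)\Big],
\qquad V(r)=\sup_\nu J(r,\nu).
\]
A feedback policy is \emph{optimal} if it attains $V(r)$ for every $r$. For $0\le\ls\le\us<S\le M$, the \emph{$(\ls,\us,S)$ policy} repairs up to $S$ whenever the level is in $[\ls,\us]$, and waits otherwise. We include the policy that never repairs in this class.

Throughout, $x^\pm=\max(\pm x,0)$, $\widehat w(r)=\max_{[r,M]}w$, and
\begin{equation}\label{scale}
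\beta=\delta+\lambda,\qquad \rho(r)=e^{\beta T(r)},\qquad z(r)=1-e^{-\beta T(r)}.
\end{equation}
We use the operators
\[
Pu(r)=\int_{(0,r]}u(r-y)\,dF(y),\qquad \cL u=cu'+\beta u-\lambda Pu,\qquad \cM u=H+\widehat{u-H}-k,
\]
and write $\Gamma_u=G+\lambda Pu$. Formally, the HJB equation is $\min\{\cL u-G,u-\cM u\}=0$. As $H$ is only continuous, we read its first term as a measure. For a continuous function $u$ of bounded variation, define $\pi_u$ by
\begin{equation}\label{pi}
\pi_u(\{0\})=u(0),\qquad \pi_u((r,r'])=u(r')-u(r)+\int_r^{r'}\frac{\beta u-\Gamma_u}{c}\,dy .
\end{equation}
If $u$ is Lipschitz, $\pi_u$ has density $(\cL u-G)/c$ on $(0,M]$.

The next lemma is a form of Dynkin's formula. It is proved in Appendix \ref{app}.

\begin{lemma}\label{loss}
Let $G$ be any bounded Borel function, and let $u$ be continuous and of bounded variation, with $\pi_u\ge0$ and $u\ge\cM u$. Given $\nu$, let $A$ be the process that increases by $\pi_u((r,r'])$ while wear takes the system from $r'$ to $r$, and by $u(0)$ if wear takes it below $0$. Then
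\begin{align*}
u(r)-J(r,\nu)=\mathbb E_r\Big[&\int_{[0,\tau^\nu]}e^{-\delta t}dA_t\\
&+\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}\big(u(R^\nu_{\tau_i})-u(R^\nu_{\tau_i}+\zeta_i)+C(R^\nu_{\tau_i},\zeta_i)\big)\Big].
\end{align*}
All terms on the right are non-negative. In particular, $u\ge V$.
\end{lemma}

\section{Solution of the HJB equation}\label{hjb}

\begin{definition}
Let $\psi$ be continuous. A continuous function $u$ of bounded variation \emph{solves the obstacle problem} for $\psi$ on $[0,b]$ if, on this interval, $u\ge\psi$, $\pi_u\ge0$ and $\pi_u(\{u>\psi\})=0$. It \emph{solves the HJB equation} if this holds on $[0,M]$ with $\psi=\cM u$.
\end{definition}

\begin{lemma}\label{obstacle}
Let $G$ be bounded and Borel.
\begin{enumerate}
\item[(a)] The obstacle problem on $[0,b]$ has a unique solution. It depends only on the data on $[0,b]$, and it is continuous in the uniform norm as a function of $(\psi,G)\in C[0,b]\times L^1[0,b]$.
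\item[(b)] Let $U_K$ be the solution for $\psi=H+K$. Then $U_K-K$ is non-increasing in $K\in\mathbb R$.
\item[(c)] For bounded Borel $f$ there is a unique Lipschitz function $u=\cR f$ with $u(0)=0$ and $\cL u=f$ a.e. The map $\cR$ is linear. If $f$ is non-negative on $[0,b]$, or non-negative and non-decreasing there, so is $\cR f$. This part also holds for $\delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Skorokhod's lemma \cite[Lemma VI.2.1]{RY} in the following form. For continuous $f$ there is exactly one continuous non-decreasing $Z\ge0$ such that $f+Z\ge0$ and $dZ$, including an atom $Z(0)$ at $0$, is carried by $\{f+Z=0\}$. It is $Z(r)=\max_{[0,r]}f^-$. By \eqref{pi},
\begin{equation}\label{integrated}
\int_{[0,r]}\rho\,d\pi_u=\rho(r)u(r)-\frac1\beta\int_0^r\Gamma_u\,d\rho .
\end{equation}
Take $f(r)=\beta^{-1}\int_0^r\Gamma_u\,d\rho-\rho(r)\psi(r)$ and change variables. We find that $u$ solves the obstacle problem if and only if $u=\cT(u,\psi)$, where $\cT(u,\psi)(r)$ is the larger of
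\begin{equation}\label{T}
\int_0^{T(r)}e^{-\beta s}\Gamma_u(X_s(r))\,ds,\qquad
\max_{0\le t\le T(r)}\Big[\int_0^te^{-\beta s}\Gamma_u(X_s(r))\,ds+e^{-\beta t}\psi(X_t(r))\Big].
\end{equation}
The map $u\mapsto\cT(u,\psi)$ preserves order and is a contraction of $C[0,b]$ with modulus at most $\lambda z(M)/\beta<1$. It is also Lipschitz in $(\psi,G)$. This proves (a). Part (b) follows by iteration from $\cT(u+a,\psi+a)\le\cT(u,\psi)+a$ for $a\ge0$. For (c), keep only the first expression in \eqref{T}, replace $G$ by $f$, and iterate from $0$. Each step preserves the two properties because $P$ does.
\end{proof}

We write $V^\circ=\cR G$ for the profit of never repairing. The iteration in the next proof is of the kind used for piecewise deterministic processes in \cite{CD}.

\begin{theorem}\label{value}
The value function is continuous, non-decreasing and the unique solution of the HJB equation. Put $W=V-H$ and
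\[
I=\{V=\cM V\}=\{W=\widehat W-k\},
\]
and let $S(r)$ be the largest maximizer of $W$ on $[r,M]$. It is optimal to repair from $r$ to $S(r)$ whenever $r\in I$, and to wait otherwise. If $G$ is merely bounded and Borel, any solution of the HJB equation still equals the value function.
\end{theorem}

\begin{proof}
Let $u$ be a solution, and define $W$, $I$ and $S(\cdot)$ from $u$. The targets lie in the compact set $\{W=\widehat W\}$, which is disjoint from the compact set $I$. Consecutive repairs are therefore separated by a shock or by a fixed positive time, so the rule defines a policy. Every term in Lemma \ref{loss} vanishes for this policy. Hence $u=V$ and the policy is optimal.

For existence, put $u_0=0$ and $u_{n+1}=\cT(u_n,\cM u_n)$. If $u$ is non-decreasing then so is $\cM u$: for $r<r'$, replace a target $y$ of $r$ by the target $\max(y,r')$ of $r'$. By induction, $u_n(r)$ is non-decreasing in $n$ and in $r$, and $0\le u_n\le G(M)/\delta$.

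Let $r<r'$ and $\Delta=T(r')-T(r)$. In \eqref{T} at $r'$, the part of each integral with $s\le\Delta$ is at most $\beta G(M)\Delta/\delta$. In the first expression, and in the second when $t\ge\Delta$, the remainder is at most $u_{n+1}(r)$. When $t<\Delta$ it is at most $(\cM u_n(r'))^+\le u_{n+1}(r)+H(r')-H(r)$. Thus
\[
0\le u_{n+1}(r')-u_{n+1}(r)\le \beta G(M)\Delta/\delta+H(r')-H(r).
\]
The sequence is equicontinuous, so it converges uniformly to a non-decreasing function $u=\cT(u,\cM u)$.
\end{proof}

\section{Optimal policy structure}\label{policy}

An \emph{arrangement} consists of non-empty compact sets $I_1,\dots,I_n\subset[0,M]$ and levels $S_1,\dots,S_n$ such that
\[
\max I_1<S_1<\min I_2\le\max I_2<S_2<\dots\le\max I_n<S_n\le M .
\]
Its policy repairs up to $S_j$ on $I_j$. We denote by $d(r,B)$ the distance from $r$ to a set $B$.

\begin{theorem}\label{general}
Fix $c$, $\lambda$, $F$, $\delta$ and $G$.
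\begin{enumerate}
\item[(a)] For all $H$ and $k$, the optimal policy of Theorem \ref{value} is that of an arrangement with $0\le n\le1+(H(M)-H(0))/k$.
\item[(b)] Given an arrangement with $n\ge1$ and $G(\min I_1)>0$, there are a strictly increasing Lipschitz $H$ and $k>0$ for which its policy is optimal and $I=\bigcup_jI_j$. Moreover, almost surely, any policy attaining $V(r)$ repairs only from some $I_j$ to $S_j$ and spends no time in $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $r\in I$, then $S(r)\notin I$ and $S(\cdot)$ is constant on $[r,S(r)]$. Let $r<r'$ be points of $I$ with different targets. Then $S(r)<r'$ and $W(S(r))>W(S(r'))=W(r')+k$. Since $V$ is non-decreasing, $H(r')-H(S(r))>k$. This gives the ordering and the bound on the number of targets.

(b) Let $B=\bigcup_jI_j$ and $a_j=\min I_j$. Define
\[
w(r)=-j+\frac{d(r,I_j)}{d(r,I_j)+S_j-r},\qquad r\in[a_j,S_j].
\]
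Extend $w$ continuously, so that it is affine between these intervals and has slope $-1$ on $[0,a_1]$ and $[S_n,M]$. Then $w$ is Lipschitz, and $w\ge\widehat w-1$ with equality exactly on $B$. For $r\in I_j$, the only maximizer of $w$ on $[r,M]$ is $S_j$. Put
\[
u=V^\circ+k\,\cR1_B,\qquad H=u-kw .
\]
On $[0,a_1]$ we have $H=V^\circ-kw$, which is strictly increasing. As $\Gamma_{V^\circ}$ is non-decreasing, \eqref{integrated} gives $\beta V^\circ\le z\,\Gamma_{V^\circ}$. Hence, a.e.\ on $[a_1,M]$,
\[
c\,(V^\circ)'=\Gamma_{V^\circ}-\beta V^\circ\ge G(a_1)/\rho(M)>0 .
\]
So $H$ is strictly increasing when $k$ is small. Now $\pi_u=(k1_B/c)\,dr$ and $u-\cM u=k(w-\widehat w+1)$. Thus $u=V$, and the last assertion follows from Lemma \ref{loss}, in which $dA_t=k1_B(R^\nu_t)\,dt$.
\end{proof}

\begin{remark}\label{first}
Let $I\ne\emptyset$ and $K=W(\min I)=W(S_1)-k$. On $[0,S_1]$ we have $W\ge\widehat W-k\ge K$, and $W=K$ exactly on $I_1$. Near $S_1$ we have $W>K$ and there are no points of $I$. By Lemma \ref{obstacle}(a), $V=U_K$ on a neighborhood of $[0,S_1]$ in $[0,M]$.
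\end{remark}

The following test rules out all $(\ls,\us,S)$ policies at once.

\begin{lemma}\label{test}
Suppose that $r_0\notin I$ and that $\pi_V$ gives positive mass to both $[0,r_0)$ and $(r_0,M]$. Then no $(\ls,\us,S)$ policy is optimal. If the support of $F$ contains $[0,M]$, none of them even attains $V(M)$.
\end{lemma}

\begin{proof}
Take $x_1<r_0<x_2$ in the support of $\pi_V$, which lies in $I\subset[0,M)$, and apply Lemma \ref{loss} with $u=V$. If the repair interval contains both points, then every initial level near $r_0$ is repaired outside $I$, at a positive loss. Otherwise the repair interval misses a neighborhood of some $x_i$. From any level slightly above $x_i$, wear then makes $A$ increase before the first shock with positive probability. In both cases the loss is positive on an open interval of initial levels. Under the support condition, a system started at $M$ is, with positive probability, sent into this interval by its first shock. The Markov property completes the proof.
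\end{proof}

\subsection{Arbitrary benefits}

\begin{theorem}\label{costs}
Fix $c$, $\lambda$, $F$, $\delta$ and $H$. The following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is a concave function of $z=1-e^{-(\delta+\lambda)T(r)}$.
\item[(ii)] For every continuous non-decreasing $G\ge0$ and every $k>0$, some $(\ls,\us,S)$ policy is optimal.
\end{enumerate}
Under (i), $I$ is empty or an interval with target $M$. If (i) fails, then (ii) fails for a smooth, positive and strictly increasing $G$.
\end{theorem}

\begin{proof}
Assume (i). The function $\Gamma_V$ is non-decreasing. By \eqref{integrated}, $\rho V$ is therefore a convex function of $\rho$ on each interval disjoint from $I$. If $f$ is convex then so is $y\mapsto yf(1/y)$ for $y>0$, so $V$ is convex in $1/\rho=1-z$ on such an interval. Hence $W$ is convex in $z$ there.

Let $r\in I$. If $S(r)<M$, then $S(r)$ is a local maximum of $W$ outside $I$. Convexity makes $W$ constant near $S(r)$, although $S(r)$ is the largest maximizer. So $S(r)=M$, and $W=K:=W(M)-k$ on $I$. On a gap between two points of $I$, convexity would give $W\le K$, whereas $W>\widehat W-k\ge K$ there. So $I$ has no gaps, and (ii) holds.

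Now suppose that (i) fails. We construct $G$ and $k$ in three steps.

\emph{Step 1: a line that cuts $H$.} As a function of $z$, $H$ lies strictly below its chord somewhere on an interval $[z_1,z_2]$. Subtract from $H$ the chord and $\eta(z-z_1)(z-z_2)$. For small $\eta>0$ the result has an interior minimum, at $z_0=z(r_0)$ say. Hence, for some $p$,
\[
H(r)\ge H(r_0)+p\,(z(r)-z_0)+\eta\,(z(r)-z_0)^2\quad\text{near }r_0 .
\]
Taking $r<r_0$ shows that $p>0$. For small $\epsilon>0$, define $r_\pm\in(0,M)$ by $z(r_\pm)=z_0\pm\epsilon$, and let
\[
\ell(r)=H(r_0)+p\,(z(r)-z_0)+\eta\epsilon^2/2 .
\]
Then $\ell(r_0)>H(r_0)$ and $H(r_\pm)\ge\ell(r_\pm)+\eta\epsilon^2/2$. Let $a$ be the last point of $(r_-,r_0)$ at which $H=\ell$.

\emph{Step 2: a step benefit.} Put $K_0=-H(a)$, $G_0=\beta p\,\rho(a)^{-1}1_{[a,M]}$ and $u_0=\cR G_0$. Then $u_0=0$ on $[0,a]$, and \eqref{integrated} gives
\[
u_0(r)=\ell(r)+K_0+\frac{\lambda}{\beta\rho(r)}\int_a^rPu_0\,d\rho,\qquad r\ge a .
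\]
The function $u_0\ge0$ is bounded uniformly in $\epsilon$, so this formula gives $u_0=O(\epsilon)$ on $[a,r_+]$. On that interval $Pu_0\le F(r_+-a)\,O(\epsilon)=o(\epsilon)$, and the integral term is $o(\epsilon^2)$. Fix $\epsilon$ so small that $u_0(r_+)<H(r_+)+K_0$. We also have $u_0\ge H+K_0$ on $[0,r_0]$, strictly at $r_0$.

For $G=G_0$ and $K=K_0$, the function $U=U_K$ therefore equals $u_0$ on $[0,r_0]$ but not on $[0,r_+]$. Consequently
\begin{equation}\label{strict}
U(r_0)>H(r_0)+K,\qquad \pi_U((r_0,r_+])>0 .
\end{equation}

\emph{Step 3: perturbation.} By Lemma \ref{obstacle}(a) and \eqref{pi}, the inequalities \eqref{strict} hold for $(K,G)$ near $(K_0,G_0)$ in $\mathbb R\times L^1$. Choose first such a $K>K_0$. Then choose a smooth, positive, strictly increasing $G$ so close to $G_0$ that, in addition, $\cR G(a)<K-K_0$. Since $U(a)\ge H(a)+K=K-K_0$, we get $\pi_U([0,a])>0$.

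Add to $G$ a large multiple of a smooth non-decreasing function that vanishes exactly on $[0,r_+]$. This does not change $U$ on $[0,r_+]$. Since $U\ge\cR G$, it ensures that $U-H$ has a global maximizer $S>r_+$. Put $k=U(S)-H(S)-K$, which is positive by \eqref{strict}. Then $\cM U\le H+K\le U$, so $V\le U$. Started in $[0,S]$, the policy that repairs up to $S$ on $\{U=H+K\}\cap[0,S]$ has no loss in Lemma \ref{loss}. Hence $V=U$ on $[0,S]$. Finally $\cM V(r_0)\le H(r_0)+K<V(r_0)$, and Lemma \ref{test} applies.
\end{proof}

\begin{remark}
Condition (i) does not involve $F$. For $H\in C^1$ it says that $(\delta+\lambda)H+cH'$ is non-increasing. With constant $c$, the cost $1-e^{-\alpha r}$, $\alpha>0$, satisfies it exactly when $\alpha c\ge\delta+\lambda$, and a cost $hr$ with $h>0$ never does.
\end{remark}

\subsection{Proportional costs}

For proportional costs we therefore restrict the benefit. Consider the following class of data.
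\begin{enumerate}
\item[(D)] $H(r)=hr$; the numbers $h,k,\lambda,\delta$ are positive; $c$ is affine with $c'\ge-\delta$; and $F$ has decreasing failure rate, that is, $1-F$ is positive and log-convex on $[0,\infty)$.
\end{enumerate}
The condition on $F$ holds for mixtures of exponential laws, and for gamma and Weibull laws with shape at most $1$. It makes $F$ absolutely continuous and strictly increasing.

\begin{theorem}\label{benefits}
Let $G\in C^1[0,M]$ be non-decreasing with $G(0)=0$, and put $g=G'$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $r_*\in[0,M]$, $g$ is non-decreasing on $[0,r_*]$ and log-concave on $[r_*,M]$.
\item[(ii)] For all data satisfying (D), $I$ is empty or an interval with a single target. In particular, some $(\ls,\us,S)$ policy is optimal.
\item[(iii)] Some $(\ls,\us,S)$ policy is optimal for all data satisfying (D) with $c$ constant and $F$ exponential.
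\end{enumerate}
\end{theorem}

We call a continuous function \emph{unimodal} if it is first non-decreasing and then non-increasing. Equivalently, its value at the middle one of three points is never below both other values. Under (i), $g$ is unimodal, and we take $r_*$ to be a maximizer of $g$.

Under (D), the function
\[
q=\delta+c'+\lambda(1-F)
\]
is positive, strictly decreasing and log-convex, because sums and mixtures of log-convex functions are log-convex. Let $u(0)=0$ and $u'(r)=\sigma([0,r])$ for a finite measure $\sigma$. Then $(Pu)'(r)=\int_{[0,r]}F(r-y)\,\sigma(dy)$, so wherever $u$ is $C^2$,
\begin{equation}\label{derivative}
(\cL u)'(r)=c(r)u''(r)+\int_{[0,r]}q(r-y)\,\sigma(dy).
\end{equation}
Put $v=(V^\circ)'$. The equation $cv=G-\beta V^\circ+\lambda PV^\circ$ shows first that $v$ is continuous with $v(0)=0$, and then that $v\in C^1$. Thus
\begin{equation}\label{volterra}
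c(r)v'(r)+\int_0^rq(r-y)v'(y)\,dy=g(r).
\end{equation}
Equivalently, $v=\cR^*g$, where $\cR^*$ is the operator $\cR$ with $\delta$ replaced by $\delta+c'\ge0$.

\begin{lemma}\label{shape}
Under (D) and condition (i) of Theorem \ref{benefits}, either $v\le h$ on $[0,M]$, or there is $b\in(0,M)$ such that $v'\ge0$ on $[0,b]$, $v(b)=h$ and $v'(b)>0$.
\end{lemma}

\begin{proof}
Suppose that $v>h$ somewhere. Then $g(r_*)>0$. Let $b<M$ be the largest number such that $v'\ge0$ and $v\le h$ on $[0,b]$. If $v'(b)>0$, then $v(b)=h$ and we are done. So assume $v'(b)=0$.

If $v(b)=0$, then $g=0$ on $[0,b]$ by \eqref{volterra}, and so $b<r_*$. But $v=\cR^*g$ is non-decreasing on $[0,r_*]$, which contradicts the maximality of $b$. Hence $v(b)>0$. Put
\[
\Lambda_0(r)=\int_0^{\min(r,b)}q(r-y)v'(y)\,dy .
\]
This function is log-convex on $[b,M]$. It is at most $g$ on $[0,b]$, and $\Lambda_0(b)=g(b)>0$. Since $v'(b)=0$, it is differentiable at $b$, with
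\[
\Lambda_0'(b)=\int_0^bq'(y)v'(b-y)\,dy=-\mu g(b)\quad\text{for some }\mu>0 .
\]
It follows that $g(r)\ge g(b)+\mu g(b)(b-r)+o(b-r)$ as $r\uparrow b$. So $b>r_*$, and the left derivative of $\log g$ at $b$ is at most $-\mu$. Log-concavity of $g$ and log-convexity of $\Lambda_0$ now give
\[
g(r)\le g(b)e^{-\mu(r-b)}\le\Lambda_0(r),\qquad r\ge b .
\]
By \eqref{volterra}, the function $v(\max(r,b))-v(b)$ equals $\cR^*((g-\Lambda_0)1_{[b,M]})$, which is non-positive. Thus $v\le h$ everywhere, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{benefits}, (i) implies (ii)]
If $v\le h$, then $V^\circ-H$ is non-increasing, so $V^\circ$ solves the HJB equation and $I=\emptyset$. We may thus assume that $I\neq\emptyset$ and take $b$ from Lemma \ref{shape}. Put $s=\min(b,\min I)$ and $K=W(s)$. Let $\widetilde V$ equal $V$ on $[0,s]$ and $H+K$ on $[s,M]$. On $[s,M]$ define the continuous function
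\[
\phi=G-\cL\widetilde V,
\]
using the right derivative at $s$.

\emph{Step 1: there is $a\in[s,M]$ such that $\phi^+$ is non-decreasing on $[s,a]$ and $\phi$ is non-increasing on $[a,M]$.} Let $\kappa=V(0)\ge0$. If $s>0$, then $V=V^\circ$ on $[0,s]$ and $\kappa=0$. In every case the derivative of $\widetilde V$ is $\sigma([0,r])$, where $\sigma$ is a positive measure on $[0,s]$ of mass $h$. Let $f=G-\cL(\widetilde V-\kappa)$ and $\Lambda(r)=\int q(r-y)\,\sigma(dy)$. By \eqref{derivative}, on $[s,M]$,
\[
\phi=f-\kappa\,(\delta+\lambda(1-F)),\qquad f'=g-\Lambda,\qquad f(s)=c(s)(v(s)-h)\le0 .
\]
Since $\Lambda$ is positive, decreasing and log-convex, $g/\Lambda$ is non-decreasing up to $r_*$ and log-concave beyond it. It is therefore unimodal on $[s,M]$. Let $a_1$ be a maximizer.

On $[s,a_1]$, $f'$ can change sign only from negative to positive. So $f^+$, and with it $\phi^+$, is non-decreasing there. On $(a_1,M)$, with right derivatives,
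\[
\phi'/\Lambda=g/\Lambda-1-\kappa q'/\Lambda .
\]
This is non-increasing, because either $\kappa=0$ or $\Lambda=hq$. So $\phi$ is unimodal on $[a_1,M]$, and we take $a$ to be a maximizer.

\emph{Step 2: $I\subset[s,a]$.} Suppose that $x\in I$ and $x>a$, and let $y=S(x)$. Put $D(r)=W(\max(r,s))-K$ for all real $r\le M$, so that $D=V-\widetilde V$ on $[0,M]$. Then $D(r')-D(r)\le k$ whenever $r\le r'$, with equality for $(r,r')=(x,y)$. On $(s,M]$,
\[
\pi_V=dD+(Q/c)\,dr,\qquad Q=\beta D-\lambda PD-\phi,
\]
and $Q$ is continuous. To the left of $x$ we have $D\ge D(x)$ and $\pi_V\ge0$, so $Q(x)\ge0$. Just to the left of $y$ we have $D\le D(y)$ and $\pi_V=0$, so $Q(y)\le0$. This is impossible, since
\[
Q(y)-Q(x)\ge\beta k-\lambda k+\phi(x)-\phi(y)\ge\delta k>0 .
\]

\emph{Step 3: the solution on $[0,a]$.} Put $u=\widetilde V+\cR(\phi^+1_{[s,M]})$. On $[0,s]$ we have $u\ge H+K$, since $v\le h$ there. On $[s,a]$ the function $u-H-K$ is non-negative and non-decreasing, and it vanishes wherever $\phi^+$ does. Moreover $\pi_u$ has density $\phi^-/c$ on $(s,M]$, and has no mass on $[0,s]$ unless $s=0$. Therefore $u=U_K$ on $[0,a]$.

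Suppose that $s<\min I$. Then $s=b$, $\phi(s)=0$ and $\phi'(s)=c(b)v'(b)>0$. By Step 1, $\phi\ge0$ on $[s,a]$. As $\min I\le a$, we get $u=V^\circ=V$ on $[0,\min I]$. Then $W(s)\le W(\min I)\le\widehat W(s)-k$, so $s\in I$, a contradiction.

Hence $s=\min I$, and Remark \ref{first} applies with this $K$. If $S_1<a$, then $W=u-H$ is non-decreasing just to the right of $S_1$, although $S_1$ is the largest maximizer. So $S_1\ge a$ and $V=u$ on $[0,a]$. By Step 2, $I=I_1=\{r\in[s,a]:W(r)=K\}$. This is an interval, because $W$ is non-decreasing on $[s,a]$.
\end{proof}

Clearly (ii) implies (iii). For the last implication we solve the limiting problem $c=\delta=0$ and then perturb it.

\begin{proof}[Proof of Theorem \ref{benefits}, (iii) implies (i)]
Suppose that (i) fails.

\emph{Step 1: choice of $\mu$ and $h$.} There is $\mu>0$ for which $e^{\mu r}g(r)$ is not unimodal. Indeed, otherwise $g$ is unimodal too, with a maximizer $r_*$. Given $r_*\le r<r'$ with $g(r')>0$, choose $\mu\ge0$ with $e^{\mu r}g(r)=e^{\mu r'}g(r')$. Unimodality then says that $\log g$ lies above its chord on $[r,r']$, and (i) would hold.

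Put $\gamma=g+\mu G$. As distributions, $\gamma'=e^{-\mu r}(e^{\mu r}g)'$, so $\gamma$ is not unimodal either. Hence there are $r_1<r_2<r_3$ with
\[
\gamma(r_2)=\min_{[r_1,r_3]}\gamma<\min\{\gamma(r_1),\gamma(r_3)\}.
\]
Choose $h>\gamma(r_2)$ so close to $\gamma(r_2)$ that
\begin{equation}\label{valley}
\int_{r_1}^{r_2}(\gamma-h)>0,\qquad\int_{r_2}^{r_3}(\gamma-h)>0 .
\end{equation}

\emph{Step 2: the limiting problem.} For $k>0$ consider the equation
\begin{equation}\label{x}
x(r)=k-\max_{r\le y\le M}\int_r^y(\gamma-h+\mu x^-).
\end{equation}
By Picard iteration and Gronwall's inequality it has a unique continuous solution, which depends continuously on $k$ in the uniform norm. With $\Psi(r)=\int_0^r(\gamma-h+\mu x^-)$ it reads $x=k+\Psi-\widehat\Psi$. In particular $x$ is Lipschitz and $x\le k$. Put
\[
w=\Psi+x^-=\widehat\Psi-k+x^+,\qquad u(r)=hr+w(r).
\]
Then $\Psi\le w\le\widehat\Psi$, so $\widehat w=\widehat\Psi$ and $u-\cM u=x^+$. Also
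\[
u(r)=G(r)+x^-(r)+\mu\int_0^r(G+x^-).
\]
For $F(y)=1-e^{-\mu y}$ we have $(Pu)'=\mu(u-Pu)$ and $Pu(0)=0$, so this identity gives $u-Pu=G+x^-$.

Take this $F$, $\lambda=1$ and $c=\delta=\epsilon$. If $G$ is replaced by the bounded function $G+\epsilon(u'+u)$, then $\pi_u$ consists of the atom $x^-(0)$ and the density $x^-/\epsilon$. By Theorem \ref{value}, $u$ is the value function for that benefit. Under any policy the system fails no later than the first shock larger than $M$, whose expected time is $e^{\mu M}$. So the value function $V$ for the benefit $G$ satisfies $\|V-u\|_\infty\le\epsilon e^{\mu M}\|u'+u\|_\infty$. Using \eqref{pi}, we obtain, as $\epsilon\to0$,
\begin{equation}\label{limit}
W\to w\ \text{ and }\ V-\cM V\to x^+\ \text{ uniformly},\qquad\epsilon\,\pi_V((r,r'])\to\int_r^{r'}x^- .
\end{equation}

\emph{Step 3: choice of $k$.} By \eqref{valley} and \eqref{x}, $x(r_2)<0$ for small $k$. For $k>\int_0^M|\gamma-h|$, the function $k-\max_{y\ge r}\int_r^y(\gamma-h)$ is positive and so solves \eqref{x}. Hence some $k>0$ gives $x(r_2)=0$.

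For this $k$ we have $\Psi<\widehat\Psi$ near $r_2$, so $\widehat\Psi$ is constant there and $x'(r_2)=\gamma(r_2)-h<0$. Thus $x(r_0)>0$ for some $r_0\in(r_1,r_2)$, and $x<0$ just to the right of $r_2$. Since $x-\Psi$ is non-decreasing, $x(r_1)\le\Psi(r_1)-\Psi(r_2)<0$ by \eqref{valley}. By \eqref{limit}, Lemma \ref{test} applies for all small $\epsilon$, and (iii) fails.
\end{proof}

\section{Examples}\label{examples}

Before turning to examples we describe the effect of the fixed cost. In the next proposition, subscripts denote its value. The argument for the target uses increasing differences, as in \cite{To}.

\begin{proposition}\label{monotone}
Assume either condition (i) of Theorem \ref{costs}, or (D) together with a benefit as in Theorem \ref{benefits}(i). If $k<k'$ and $I_{k'}\ne\emptyset$, then $I_k\ne\emptyset$ and
\[
\ls_k\le\ls_{k'}\le\us_{k'}\le\us_k<S_k\le S_{k'} .
\]
\end{proposition}

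\begin{proof}
If $I_j=\emptyset$ for some $j<k'$, then $V_j=V^\circ$. This function then solves the HJB equation for $k'$ with an empty repair set, which is excluded.

In the first setting put $b=M$. In the second, take $b$ from Lemma \ref{shape}; it does not depend on $k$. In the notation of the proof of Theorem \ref{benefits}, $\widetilde V-V^\circ$ is non-negative and non-decreasing on $[0,b]$. Hence $-\phi=\cL(\widetilde V-V^\circ)\ge0$ on $[s,b]$, so $\widetilde V=U_K$ on $[0,b]$. Remark \ref{first} then gives $S_k>b$ and $b\in I_k$.

In both settings, therefore, $\ls_k\le b\le S_k$, and $S_k$ is the largest maximizer of $W_k$ on $[b,M]$. The constant $K_k=\max_{[b,M]}W_k-k$ decreases with $k$. By Lemma \ref{obstacle}(b), $I_{k'}\subset\{U_{K_k}=H+K_k\}$. This set meets $[0,S_k]$ exactly in $I_k$, and so omits $S_k$. As $I_{k'}$ is an interval starting at or below $b$, we get $I_{k'}\subset I_k$.

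It remains to compare the targets in the second setting. For $j\in[k,k']$, let $\chi(r)$ be the expected discount factor at the first repair of the optimal policy, counted as $0$ if there is none. Then $\chi=0$ below $\ls_j$ and $\chi=1$ on $I_j$. Conditioning on the first shock shows that $\chi$ is $C^1$ on $[\us_j,M]$, with $\cL\chi=0$ there. With $q_0=\delta+\lambda(1-F)$, this equation reads
\[
\theta(r):=-\frac{c(r)\chi'(r)}{q_0(r-\ls_j)}=1+\int_{\us_j}^r\frac{q_0(r-y)}{q_0(r-\ls_j)}\,\chi'(y)\,dy .
\]
The ratio under the integral is bounded, and it is non-increasing in $r$ by log-convexity. If $\theta$ had a first zero $r_1$, we would get $0<\theta(r)\le L\int_r^{r_1}\theta$ on $[\us_j,r_1)$ for a constant $L$, against Gronwall's inequality. So $\chi$ is non-increasing on $[b,M]$. The same holds for the expected discounted number of repairs, $n_j(r)=(1+n_j(S_j))\chi(r)$.

The function $j\mapsto V_j(r)$ is a supremum of affine functions and has subgradient $-n_j(r)$. Thus $W_j(r')-W_j(r)$ is non-decreasing in $j$ for $b\le r<r'$. If $S_{k'}<S_k$, it follows that $W_{k'}(S_k)\ge W_{k'}(S_{k'})$, although $S_{k'}$ is the largest maximizer.
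\end{proof}

\medskip\noindent\textbf{A counterexample to Theorem 5.1 of \cite{J}.}
Let $M=c=\delta=\lambda=1$ and $k=0.1$, and let $F$ be uniform on $[0,1]$. With $B=[0.2,0.4]\cup[0.6,0.8]$, put
\[
G(r)=1+2r-\tfrac12r^2-d(r,[0,1]\setminus B),\qquad H(r)=r-\tfrac12d(r,B).
\]
Both functions are continuous and strictly increasing, and $G>0$. For $u(r)=r$,
\[
u(0)=0,\qquad\cL u-G=d(r,[0,1]\setminus B),\qquad u-\cM u=\tfrac12d(r,B).
\]
Hence $V(r)=r$ and $I=B$. By Lemma \ref{test} with $r_0=0.5$, no $(\ls,\us,S)$ policy is optimal, even for a new system.

The policy $\nu^*$ prescribed in \cite{J} is $(0.2,0.8,1)$. It earns at most $0.45$ from level $0.5$. The proof in \cite{J} deduces $J(\ls,\nu^*)=V(\ls)$ from continuity of $J(\cdot,\nu^*)$, and this continuity fails. Here $J(r,\nu^*)=r$ for $r<0.2$, while $J(0.2,\nu^*)=J(1,\nu^*)-0.8<0.2$.

\medskip\noindent\textbf{Concave benefits.}
Condition (i) of Theorem \ref{benefits} holds for every convex $C^1$ benefit and for $1-e^{-\alpha r}$. It fails for $\log(1+r)$ and for $\sqrt{1+r}-1$, whose derivatives are decreasing and strictly log-convex. For these two benefits, every $(\ls,\us,S)$ policy is suboptimal in some model with proportional cost, constant wear and exponential shocks.

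\medskip\noindent\textbf{Three interior thresholds.}
Let $M=\pi$, $G(r)=1-\cos r$, $h=2.2$, $\lambda=1$, $c=\delta=\epsilon$ and $F(y)=1-e^{-y}$. Theorem \ref{benefits} shows that an $(\ls,\us,S)$ policy is optimal. We locate it with \eqref{limit}, whose derivation holds for any positive $\mu$, $h$ and $k$.

The function $\gamma-h=\sin r-\cos r-1.2$ has signs $-,+,-$. For $k=\int_0^M(\gamma-h)^+$, the solution of \eqref{x} is non-negative and vanishes only at the first zero of $\gamma-h$. For slightly smaller $k$ it is negative there and still positive at $0$. Near $M$ we have $x=k$, and $w$ is strictly decreasing. For small $\epsilon$, \eqref{limit} gives $0<\ls<\us<S<M$. So let-it-die states and partial repairs can occur together.

\section{Conclusions and future work}\label{future}

Monotonicity of the benefit and the cost bounds the number of repair targets, but it does not restrict the shape of the repair sets. Theorems \ref{costs} and \ref{benefits} give necessary and sufficient conditions for the $(\ls,\us,S)$ structure to hold throughout two families of problems. An individual problem that violates these conditions may still have that structure. In particular, we do not decide the numerical examples of \cite{J}, whose lognormal shocks lie outside (D).

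It remains open to find the analogue of Theorem \ref{benefits} for such shocks, for nonlinear costs, or for benefits with $G(0)>0$. We have also not treated the singular control problem without fixed cost proposed in \cite{J}. In the settings of Proposition \ref{monotone} the thresholds converge as $k\downarrow0$ whenever some repair is made, and their limits are natural candidates for that problem.

\appendix
\section{Proof of Lemma \ref{loss}}\label{app}

\begin{proof}
Give $u$ the value $0$ after failure, and write $R$ for $R^\nu$. Between shocks and repairs the path is strictly decreasing with $dR_t=-c(R_t)\,dt$, so \eqref{pi} gives
\[
du(R_t)=-dA_t+(\beta u-\Gamma_u)(R_t)\,dt .
\]
The drop from $u(0)$ to $0$ at a failure by wear is the final jump of $-A$. The jumps of $u(R_t)$ caused by shocks, fatal or not, are bounded and have compensator $\lambda(Pu-u)(R_t)\,dt$ up to $\tau^\nu$. Since $\beta u-\Gamma_u+\lambda(Pu-u)-\delta u=-G$, there is a martingale $\Xi$ with mean zero such that
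\begin{align*}
e^{-\delta t}u(R_{t+})1_{\{t<\tau^\nu\}}-u(r)={}&-\int_0^{t\wedge\tau^\nu}e^{-\delta s}G(R_s)\,ds-\int_{[0,t\wedge\tau^\nu]}e^{-\delta s}dA_s\\
&+\sum_{\tau_i\le t,\ \tau_i<\tau^\nu}e^{-\delta\tau_i}\big(u(R_{\tau_i}+\zeta_i)-u(R_{\tau_i})\big)+\Xi_t .
\end{align*}
The sum is finite almost surely. Add and subtract the discounted repair costs up to time $t$. These costs are non-negative, and so are the loss terms of the lemma, because $\pi_u\ge0$ and $u\ge\cM u$. Take expectations and let $t\to\infty$, using monotone convergence for these terms and boundedness of $u$ and $G$ for the others. This gives the identity. If the expected cost is infinite, both of its sides are $+\infty$.
\end{proof}

\end{document}
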